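# COMPLETE EXPECTED IMPROVEMENT IS ASYMPTOTICALLY OPTIMAL FOR GAUSSIAN RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## Abstract

For finitely many independent alternatives, the optimal sampling allocation is known, and a modified form of complete expected improvement (CEI) converges to it. However, CEI was designed for very large problems with a Gaussian random field prior. Chen and Ryzhov asked how such a prior changes the convergence rate, and whether CEI remains optimal. We answer both questions for Matérn-type fields of every smoothness and dimension, on a box or on lattices refined with the budget, and for the squared exponential field. We find the fastest rate, with its exact constant, at which any policy can reduce the posterior probability of a bad selection, and the unique limiting allocation compatible with that rate. A tuning-free modification of CEI attains both. For Matérn-type fields, we also find the exact asymptotic number of samples that classic expected improvement places in each suboptimal region.

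*Keywords:* Optimal learning; expected improvement; Gaussian random field; budget allocation; posterior convergence rate

2020 Mathematics Subject Classification: Primary 62L05; Secondary 60G15, 93E35

## 1. Introduction

In simulation optimization over the box $X=[-1,1]^d$, each alternative $x$ has an unknown value $\mu(x)$, which can be observed with Gaussian noise of variance $\lambda^2(x)$. The function $\mu$ is modeled as a Gaussian random field, so one sample is informative about many alternatives. After $n$ samples we select a point. The selection is 'bad' if its gap $\Delta(x)=\max_X\mu-\mu(x)$ exceeds a given tolerance $\delta>0$. We wish to allocate the samples so that the posterior probability $P_n$ of a bad selection is as small as possible.

For finitely many independent alternatives, this is the ranking and selection (R&S) problem. Glynn and Juneja [6] characterized its optimal static allocation by two conditions. One fixes the share of the best alternative, and the other equalizes the evidence against the remaining ones. Russo [14] showed that the same conditions govern posterior convergence under adaptive Gaussian sampling. When the error in the best alternative is neglected, they reduce to the optimal computing budget allocation (OCBA) rule [4], with shares proportional to $\lambda^2/\Delta^2$.

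Expected improvement (EI) methods [8] choose each sample by a simple posterior calculation and do not aim at any allocation. Ryzhov [15] proved that classic EI misses the optimal one. Chen and Ryzhov [5] then proved that the complete expected improvement (CEI) criterion of Salemi *et al.* [16] reaches it, once a rule for sampling the current best is added. But CEI was created for Gaussian Markov random fields. Chen and Ryzhov noted that no optimality conditions were available for such models, and left open both the effect of correlation on the rate and the optimality of CEI.

On a fixed finite set, a nonsingular prior adds only a bounded term to the posterior precision matrix. We therefore study sets of alternatives that are infinite or grow with the budget. The two optimality conditions then take the following form.

- The best alternative receives a vanishing share of the budget.
- The budget has a density $\rho$, with respect to a measure $\Lambda$ determined by the prior, such that
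$$\frac{(\Delta(x)+\delta)^2}{V\big(\rho(x)/\lambda^2(x)\big)}=2\Gamma\qquad\text{for all }x. \tag{1.1}$$

Here $V$ is an explicit decreasing function, and the constant $\Gamma$ is the optimal exponent. On a box, (1.1) gives the following laws.

| Prior | Optimal allocation, up to normalization | Order of $-\log P_n$ |
|---|---|---|
| Matérn, smoothness $\nu$ | $\lambda^2(\Delta+\delta)^{-2-d/\nu}\,dx$ | $n^{2\nu/(2\nu+d)}$ |
| Squared exponential | $\lambda^2(\Delta+\delta)^{-2}\prod_i(1-x_i^2)^{-1/2}\,dx$ | $n(\log\log n/\log n)^d$ |

Thus, finite smoothness changes the exponent in the OCBA rule, while the squared exponential prior keeps that exponent and moves samples toward the boundary. On lattices whose size is of order $n^{d/(2\nu+d)}$, (1.1) describes the transition from the OCBA rule to the Matérn law.

Our main contribution is to prove that a modified CEI algorithm converges to (1.1) and attains the best exponent available to any policy. The same algorithm works in all of these models. It solves no design problem, does not know the budget, and has no tuning parameter.

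Among earlier results, the closest in form is due to Zhao [23]. He showed that certified noisy optimization of a Lipschitz function is governed by $\int(\Delta+\delta)^{-d-2}$, with an exact constant in a small-tolerance limit. His analysis also places a vanishing mass at the recommended point, but involves neither a Gaussian prior nor EI. For Gaussian process models, [19] and [20] give upper bounds on the error of noisy EI, and Wilson [21] studied stopping when $P_n$ is small. These works do not identify an optimal exponent or a limiting allocation. Our proofs use the information gain, as do Srinivas *et al.* [17] and Vakili *et al.* [18]. They also draw on the link between greedy sampling and optimal design found by Kiefer and Wolfowitz [9] and Wynn [22]. The arcsine factor in the table is familiar from optimal polynomial designs [2].

## 2. Preliminaries

Let $\mu$ be a centered stationary Gaussian field on $\mathbb R^d$ with continuous paths and known covariance $K$. Let $\lambda$ be known, positive, and continuous on $X$.

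Given a budget $n$ and a set of alternatives $X_n\subseteq X$, a policy chooses $x_k\in X_n$ at steps $k=0,\dots,n-1$. It observes $\mu(x_k)$ plus independent $\mathcal N(0,\lambda^2(x_k))$ noise, and finally selects $\hat x_n\in X_n$. Each decision is measurable with respect to the history $\mathcal F_k$ available at the time. Policies may be randomized and may depend on $n$; we suppress this dependence. Runs with different budgets share the same $\mu$, and 'almost surely' refers to both $\mu$ and the noise.

Given $\mathcal F_k$, let $\theta_k(x)$ and $\sigma_k(x)$ be the mean and standard deviation of $\mu(x)$, and let $\sigma_k(x,y)$ be the standard deviation of $\mu(x)-\mu(y)$. Put $\bar\sigma_k=\max_{X_n}\sigma_k$. The *incumbent* $x_k^*$ is a maximizer of $\theta_k$ on $X_n$. Let $\alpha_n$ be the empirical distribution of $x_0,\dots,x_{n-1}$, and define
$$P_n=\mathbb P\Big(\max_{X_n}\mu>\mu(\hat x_n)+\delta\;\Big|\;\mathcal F_n\Big).$$

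We consider two models. Each specifies $X_n$, a scale $b_n$, a measure $\Lambda$, and a function $V$.

**Model (M).** Here $K(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}S(\omega)\,d\omega$, where $S$ is positive and continuous and $S(\omega)/S_0(\omega)\to1$ as $|\omega|\to\infty$. The function $S_0$ is positive and continuous away from $0$, and homogeneous of degree $-q$, with $q=2\nu+d$ and $\nu>0$. Put $\beta=2\nu/q$ and $b_n=n^\beta$, and let $\Lambda$ be Lebesgue measure.

Fix $a\ge0$. If $a=0$, let $X_n=X$ and $\mathbb T_0=\mathbb R^d$. If $a>0$, let
$$X_n=X\cap an^{-1/q}\mathbb Z^d,\qquad \mathbb T_a=[-\pi/a,\pi/a]^d,\qquad S_a(\omega)=\sum_{j\in\mathbb Z^d}S_0(\omega+2\pi j/a).$$
In both cases, $V$ is the Wiener smoothing error
$$V(m)=(2\pi)^{-d}\int_{\mathbb T_a}\frac{S_a(\omega)}{1+mS_a(\omega)}\,d\omega .$$
For $a=0$, scaling gives $V(m)=\kappa m^{-\beta}$, where $\kappa=(2\pi)^{-d}\int S_0/(1+S_0)$. For $a>0$, subadditivity of $s\mapsto s/(1+ms)$ gives $V(m)\le\kappa m^{-\beta}$.

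This model contains all Matérn fields, with arbitrary length scales. Those with $\nu+d/2$ an integer are Gaussian Markov fields [13].

**Model (G).** Here $K(x)=\tau^2e^{-|Ax|^2/2}$ with $A$ invertible, $X_n=X$, and
$$b_n=d!\,n\Big(\frac{\log\log n}{\log n}\Big)^d,\qquad \Lambda(dx)=\prod_{i=1}^d\frac{dx_i}{\pi\sqrt{1-x_i^2}},\qquad V(m)=\frac1m .$$
We alter finitely many $b_n$ so that the sequence is positive and increasing.

In both models, $\mu$ almost surely has a unique maximizer $x^\circ$ on $X$ [10, Lemma 2.6], and $V$ is a smooth decreasing bijection of $(0,\infty)$. Hence, exactly one $\Gamma>0$ makes
$$\alpha_*(dx)=\lambda^2(x)\,V^{-1}\Big(\frac{(\Delta(x)+\delta)^2}{2\Gamma}\Big)\Lambda(dx) \tag{2.1}$$
a probability measure. This is the allocation (1.1). In (M) with $a=0$ and in (G), respectively,
$$\frac1{2\Gamma}=\kappa\Big(\int_X\frac{\lambda^2\,dx}{(\Delta+\delta)^{2+d/\nu}}\Big)^{\beta},\qquad \frac1{2\Gamma}=\int_X\frac{\lambda^2\,d\Lambda}{(\Delta+\delta)^2}.$$

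For a lattice example, take $d=1$ and $K(x)=e^{-|x|}$, so that $\mu$ is a nearest-neighbor Gaussian Markov field on $X_n$. Then $V(m)=(a^2m^2+2m)^{-1/2}$. The allocation passes from an inverse-square law for large $a$ to an inverse-fourth-power law at $a=0$.

Finally, let $f(z)=z\Phi(z)+\phi(z)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Recall that $\log f(-z)\sim-z^2/2$ as $z\to\infty$. Classic EI samples a maximizer of
$$v_k^{\rm EI}(x)=\sigma_k(x)\,f\Big(-\frac{\theta_k(x_k^*)-\theta_k(x)}{\sigma_k(x)}\Big).$$

## 3. Algorithm and main results

Improvements smaller than $\delta$ do not affect whether a selection is bad, so we measure only the excess over $\delta$. (Margins of this kind go back to Kushner [11].) The CEI criterion becomes
$$v_k(x)=\mathbb E\big((\mu(x)-\mu(x_k^*)-\delta)^+\mid\mathcal F_k\big)=s_k(x)\,f\Big(-\frac{D_k(x)}{s_k(x)}\Big), \tag{3.1}$$
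where $s_k(x)=\sigma_k(x,x_k^*)$ and $D_k(x)=\theta_k(x_k^*)-\theta_k(x)+\delta$, and $v_k(x_k^*)=0$.

The incumbent needs a separate rule. The rule of [5] can be written as $N^*/\sigma_*^2<\sum_jN_j/\sigma_j^2$, in terms of the sample counts and posterior variances of the incumbent and its competitors. In our setting, the incumbent may move at every step and no point need be sampled twice. We therefore pool the counts.

**Algorithm 3.1.** (*Modified CEI for random fields.*) Set $N_0^*=0$ and repeat the following for $k=0,1,\dots$.

- Check whether
$$\frac{N_k^*}{\sigma_k^2(x_k^*)}<\frac{k}{\bar\sigma_k^2}. \tag{3.2}$$
- If so, take an *incumbent step*: sample $x_k^*$ and set $N_{k+1}^*=N_k^*+1$.
- If not, take a *CEI step*: sample a maximizer of (3.1) over $X_n$ and set $N_{k+1}^*=N_k^*$.

When stopped, select the point that was the incumbent at the most recent CEI step.

The first two theorems hold in (M), for every $a\ge0$, and in (G). Convergence of measures is weak convergence.

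**Theorem 3.1.** (Arbitrary policies.) *Under any sequence of policies, almost surely,*
$$\limsup_{n\to\infty}\frac{-\log P_n}{b_n}\le\Gamma ,$$
*and $\alpha_n\to\alpha_*$ along every subsequence on which the ratio tends to $\Gamma$.*

**Theorem 3.2.** (Optimality of CEI.) *Under Algorithm 3.1, almost surely,*
$$\frac{N_n^*}{n}\to0,\qquad \alpha_n\to\alpha_*,\qquad \frac{-\log P_n}{b_n}\to\Gamma .$$

Together, they show that CEI is also optimal when the error probability is prescribed and the sample size is free.

**Corollary 3.1.** (Fixed confidence.) *Suppose that $X_n=X$. Stop Algorithm 3.1 at the first time $T_p$ at which $P_n\le p$. Its selection is bad with probability at most $p$, and $\Gamma b_{T_p}\sim\log(1/p)$ almost surely as $p\to0$. If any other procedures stop at times $T_p'$ and select badly with probability at most $p$ under the prior, then*
$$\mathbb P\big(\Gamma b_{T'_p}\le(1-\varepsilon)\log(1/p)\big)\to0\qquad\text{for every }\varepsilon\in(0,1).$$

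For Matérn fields, the optimal sample size is therefore asymptotic to
$$\big(2\kappa\log(1/p)\big)^{1+d/(2\nu)}\int_X\frac{\lambda^2\,dx}{(\Delta+\delta)^{2+d/\nu}}.$$

Our last result is the random field counterpart of [15]. Classic EI follows the same power law away from $x^\circ$, but spends only a polylogarithmic budget there. By Theorem 3.1, it is not optimal.

**Theorem 3.3.** (Classic EI.) *In (M) with $a=0$, let $N_n(Q)$ count the samples that classic EI places in $Q$ during its first $n$ steps. Almost surely, for every closed box $Q\subset X$ with nonempty interior and $x^\circ\notin Q$,*
$$N_n(Q)\sim(\kappa\log n)^{1+d/(2\nu)}\int_Q\frac{\lambda^2(x)}{\Delta(x)^{2+d/\nu}}\,dx .$$

## 4. Proofs of the main results

Throughout, $C$ is a positive constant that may change from line to line and, in almost sure statements, may depend on the sample path. We write $r_n=n/b_n$, so that $r_n\to\infty$.

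Let $H$ be the reproducing kernel Hilbert space of $K$. For a finite measure $\xi$, let $T_\xi$ be the operator on $H$ with quadratic form $\int g^2d\xi$, and define
$$\|g\|_\xi^2=\|g\|_H^2+\int g^2d\xi,\qquad \sigma_\xi^2(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_\xi^2},\qquad I(\xi)=\log\det(1+T_\xi). \tag{4.1}$$
If $\xi_k$ puts mass $\lambda^{-2}(x_i)$ at each $x_i$, $i<k$, then $\sigma_k=\sigma_{\xi_k}$. The same formula, with numerator $(g(x)-g(y))^2$, gives $\sigma_k^2(x,y)$.

We use the following standard facts. Variances decrease as $\xi$ increases. The function $I$ is concave, with derivative $\int\sigma_\xi^2d\eta$ in the direction $\eta$, and is therefore subadditive. Adding mass $t$ at $x$ increases $I$ by $\log(1+t\sigma_\xi^2(x))$. Consequently, if $\eta$ is the contribution to $\xi_n$ of a set $B$ of steps $k\ge k_0$, then
$$\sum_{k\in B}\log\Big(1+\frac{\sigma_k^2(x_k)}{\lambda^2(x_k)}\Big)\le I(\xi_{k_0}+\eta)-I(\xi_{k_0}). \tag{4.2}$$

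Let $Z_k=\mu-\theta_k$. Given $\mathcal F_k$, this is a centered Gaussian field with $\sigma_k(x,y)\le C|x-y|^{\gamma}$ for a fixed $\gamma>0$. Dudley's bound and the Borell–TIS inequality [1, Theorems 1.3.3 and 2.1.1] give, for $s,t>0$,
$$\mathbb P\Big(\sup_{\sigma_k(x,y)\le t}|Z_k(x)-Z_k(y)|>Ct\sqrt{\log(2+1/t)}+ts\;\Big|\;\mathcal F_k\Big)\le2e^{-s^2/2}. \tag{4.3}$$
The same holds for $|Z_k(x)|$ on $\{\sigma_k\le t\}$. Take $s=3\sqrt{\log n}$, and sum over $k\le n$ and the $O(\log n)$ relevant levels $t=2^i/n$. By the Borel–Cantelli lemma, almost surely, for all large $n$, all $k\le n$, and all $x,y\in X$,
$$|Z_k(x)|\le C\big(\sigma_k(x)+\tfrac1n\big)\sqrt{\log n},\qquad |Z_k(x)-Z_k(y)|\le C\big(\sigma_k(x,y)+\tfrac1n\big)\sqrt{\log n}. \tag{4.4}$$

The technical lemmas below are stated where they are needed and proved in Appendix A.

### 4.1. Proof of Theorem 3.1

The first lemma gives the sampling density needed to reach a prescribed variance.

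**Lemma 4.1.** *Let $c$ be positive and continuous on $X$. Suppose that, along a subsequence, measures $\eta_n$ on $X_n$ satisfy $\eta_n/n\to\eta$ and $b_n\sigma_{\eta_n}^2\le(1+o(1))c$ uniformly on $X_n$. Then $\eta\ge V^{-1}(c)\Lambda$.*

Taking $c$ to be a small constant, we see that every design of $n$ points satisfies
$$\bar\sigma_n^2\ge 1/(Cb_n)\qquad\text{for large }n. \tag{4.5}$$

Fix a sample path satisfying (4.4). Consider a subsequence on which $\alpha_n\to\alpha$ and $\liminf(-\log P_n)/b_n\ge\Gamma'>0$. For each $x\in X_n\setminus\{\hat x_n\}$,
$$P_n\ge\Phi\Big(-\frac{\theta_n(\hat x_n)-\theta_n(x)+\delta}{\sigma_n(x,\hat x_n)}\Big).$$
Together with (4.4), this gives, uniformly in $x$,
$$(1-o(1))\sqrt{2\Gamma'b_n}\,\sigma_n(x,\hat x_n)\le\Delta(x)+\delta+C\big(\sigma_n(x,\hat x_n)+\tfrac1n\big)\sqrt{\log n}.$$
Since $b_n/\log n\to\infty$, we obtain $b_n\sigma_n^2(x,\hat x_n)\le(1+o(1))c(x)$ with $c=(\Delta+\delta)^2/(2\Gamma')$.

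Form $\eta_n$ by adding to $\xi_n$ the mass $\sqrt{nb_n}=o(n)$ at $\hat x_n$. Then $\eta_n/n\to\lambda^{-2}\alpha$, and
$$\sigma_{\eta_n}(x)\le\sigma_n(x,\hat x_n)+(nb_n)^{-1/4}.$$
The last term is $o(b_n^{-1/2})$, so Lemma 4.1 yields $\alpha\ge\lambda^2V^{-1}(c)\Lambda$. Comparing total masses with (2.1) shows that $\Gamma'\le\Gamma$, and that $\alpha=\alpha_*$ if $\Gamma'=\Gamma$. Compactness of the set of probability measures on $X$ completes the proof. □

### 4.2. Proof of Theorem 3.2

We first bound the information that any design can collect. In (M), write $J(m)=\int_0^mV$.

**Lemma 4.2.** (a) *In (M), fix a box $Q$ and $m>0$. Uniformly over measures $\eta$ on $Q\cap X_n$ of mass at most $mn|Q|$,*
$$I(\eta)\le r_n\big(|Q|J(m)+o(1)\big).$$

(b) *In (G), uniformly over measures $\xi,\eta$ on $X$ with $\eta(X)\le Cn$,*
$$I(\xi+\eta)-I(\xi)\le(1+o(1))\,r_n\log\Big(1+\frac1{r_n}\int\sigma_\xi^2\,d\eta\Big)+o(1).$$

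Call step $k$ *$\varepsilon$-active* if $\sigma_k^2(x_k)\ge\varepsilon\bar\sigma_k^2$.

**Lemma 4.3.** *The following hold for every design of $n$ points.*

(a) *For $0<t\le\frac12$, at most $t^{-C}$ steps have $\sigma_k(x_k)\ge t$.*

(b) *In (G), for large $n$, the maximal variance after $i$ steps that are $\varepsilon$-active is at most $C_\varepsilon r_n/i$.*

(c) *For each $\varepsilon>0$ there is $t>0$ such that any fixed cube $U\subseteq X$ of side $t$ receives fewer than $2\varepsilon n$ steps that are $\varepsilon$-active, for large $n$.*

The key step is the following deterministic result. By Lemma 4.1, a greedy rule always has a point of large variance available, so it gains information at least at a certain speed. By Lemma 4.2, it cannot sustain a higher speed. This determines both its variance and its allocation.

**Proposition 4.1.** *Let $c$ be positive and continuous, and put $L_k=\max_{X_n}\sigma_k^2/c$. Suppose that*
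$$\sigma_k^2(x_k)\ge(1-o(1))\,c(x_k)L_k \tag{4.6}$$
*uniformly over all but $o(n)$ steps. Let $\ell_*$ solve $\int\lambda^2V^{-1}(\ell_*c)\,d\Lambda=1$. Then $\alpha_n\to\lambda^2V^{-1}(\ell_*c)\Lambda$, and $b_nL_k\to\ell_*$ whenever $k\le n$ and $k/n\to1$.*

*Proof.* Measure time by $u_k=n^{-1}\int c\,d\xi_k$, whose increments are of exact order $1/n$. Let $k(u)$ be the step with $u_k\le u<u_{k+1}$. The functions $u\mapsto b_nL_{k(u)}$ are nonincreasing. By Helly's theorem, it suffices to consider a subsequence on which $u_n\to\bar u>0$, $\xi_n/n\to\xi$, and
$$b_nL_{k(u)}\to\ell(u)\in[0,\infty]\qquad\text{for all }u\in(0,\bar u).$$

Define the continuous decreasing function $\ell^\circ$ by $\int c\,V^{-1}(\ell^\circ(u)c)\,d\Lambda=u$. If $\ell'>\ell(u)$, Lemma 4.1 applied to $\xi_{k(u)}$ gives $u\ge\int c\,V^{-1}(\ell'c)\,d\Lambda$. Hence,
$$\ell\ge\ell^\circ. \tag{4.7}$$

For fixed $R$, a step satisfying (4.6) contributes at least $(1-o(1))r_n\min\{b_nL_k,R\}(u_{k+1}-u_k)$ to (4.2). The other steps occupy time $o(1)$. Letting $n\to\infty$ and then $R\to\infty$, we find that, for $0<s<t<\bar u$,
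$$\int_s^t\ell\le\liminf_n\frac{I(\xi_{k(t)})-I(\xi_{k(s)})}{r_n}. \tag{4.8}$$
We now show that $\ell=\ell^\circ$ almost everywhere.

*Model (M).* Partition $X$ into boxes $Q$, and pass to a subsequence on which $\xi_{k(t)}(Q)/(n|Q|)\to m_Q$. By (4.8), subadditivity, and Lemma 4.2(a), we have $\int_0^t\ell\le\sum_Q|Q|J(m_Q)$. Put $m_t(x)=V^{-1}(\ell^\circ(t)c(x))$. Concavity of $J$ gives
$$\sum_Q|Q|J(m_Q)\le\int_XJ(m_t)\,dx+\ell^\circ(t)\Big(\sum_Qm_Q\int_Qc\,dx-t\Big).$$
The last term vanishes as the partition is refined. The first term tends to $0$ as $t\downarrow0$, and its derivative in $t$ is $\int V(m_t)\,\partial_tm_t\,dx=\ell^\circ(t)$. Thus, $\int_0^t\ell\le\int_0^t\ell^\circ<\infty$, and (4.7) gives the claim.

*Model (G).* Here $\ell^\circ(u)=1/u$. Steps satisfying (4.6) are $\varepsilon$-active for a fixed $\varepsilon$, so $\ell(u)\le C/u$ by Lemma 4.3(b). By (4.8) and Lemma 4.2(b), we have $\int_s^t\ell\le\log(1+(t-s)\ell(s))$. Therefore,
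$$\int_s^t\big(u\ell(u)-1\big)\frac{du}u\le\log\Big(\frac st+s\ell(s)\Big).$$
The integrand is nonnegative and the right side is bounded, so $\liminf_{s\downarrow0}s\ell(s)=1$. Letting $s\downarrow0$ along a sequence attaining this limit shows that the integral over $(0,t)$ is zero, as claimed.

In both models, monotonicity now gives $\limsup b_nL_k\le\ell^\circ(\bar u)$ when $k/n\to1$. By Lemma 4.1, $\xi\ge V^{-1}(\ell^\circ(\bar u)c)\Lambda$. Both measures integrate $c$ to $\bar u$, so they are equal. Since $\int\lambda^2d\xi=1$, we have $\ell^\circ(\bar u)=\ell_*$. A smaller limit point of $b_nL_k$ would contradict Lemma 4.1. □

We now analyze Algorithm 3.1 on a sample path satisfying (4.4). Write $v_k=D_kF(z_k)$, where $z_k=D_k/s_k$ and $F(z)=f(-z)/z$. The function $F$ is decreasing, and $\log F(z)\sim-z^2/2$.

*Step 1: consistency.* Let $n_1=\lceil\sqrt n\rceil$. We claim that $\bar\sigma_{2n_1}<1/\log n$ for large $n$. Suppose not, and put $t=(\log n)^{-4}$.

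By (3.2), an incumbent step $k<2n_1$ with $N_k^*\ge tn_1$ has $\sigma_k^2(x_k)\ge\frac12(\log n)^{-6}$. Lemma 4.3(a) allows only $(\log n)^C$ such steps, so $N^*_{2n_1}\le2tn_1$. Thus, at least $n_1/2$ steps in $[n_1,2n_1)$ are CEI steps.

At each of them, the failure of (3.2) gives $\sigma_k(x_k^*)\le C(\log n)^{-2}$. Also, $\delta\le D_k\le C\sqrt{\log n}$ by (4.4). A point of maximal variance therefore has $z_k\le C(\log n)^{3/2}$. Since $x_k$ maximizes $D_kF(z_k)$, it satisfies the same bound with a larger constant. Hence,
$$\sigma_k(x_k)\ge\frac{\delta}{z_k(x_k)}-\sigma_k(x_k^*)\ge\frac{1}{C(\log n)^{3/2}}$$
at $n_1/2$ steps, contradicting Lemma 4.3(a).

It follows from (4.4) that $\max_{X_n}|\theta_k-\mu|\to0$ uniformly over $2n_1\le k\le n$. In this range, $x_k^*\to x^\circ$ and $D_k\to\Delta+\delta$ uniformly.

*Step 2: incumbent steps are rare.* Suppose that $N_n^*\ge4\varepsilon n$ infinitely often. Then at least $2\varepsilon n$ incumbent steps have $N_k^*\ge\varepsilon n$. They are $\varepsilon$-active by (3.2), and by Step 1 they eventually lie in an arbitrarily small fixed cube. This contradicts Lemma 4.3(c). Thus, $N_n^*=o(n)$.

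*Step 3: the allocation.* All but $o(n)$ steps are CEI steps with $k\ge\max\{2n_1,\sqrt{nN_n^*}\}$. At these steps,
$$\sigma_k^2(x_k^*)\le(N_n^*/k)\,\bar\sigma_k^2=o(\bar\sigma_k^2), \tag{4.9}$$
so $s_k=\sigma_k+o(\bar\sigma_k)$ uniformly. Moreover, $D_k$ is bounded above and away from zero, and $\min z_k\to\infty$. Maximality of $v_k(x_k)$ therefore gives $z_k(x_k)\le(1+o(1))\min z_k$. This implies (4.6) with $c=(\Delta+\delta)^2$. By Proposition 4.1, $\alpha_n\to\alpha_*$, and $b_nL_k\to1/(2\Gamma)$ whenever $k/n\to1$.

*Step 4: the exponent.* The last CEI step has $k/n\to1$, so (4.9) gives $\sigma_n^2(\hat x_n)=o(1/b_n)$. Thus, uniformly on $X_n$,
$$\sigma_n^2(x,\hat x_n)\le\frac{c(x)+o(1)}{2\Gamma b_n},\qquad\theta_n(\hat x_n)-\theta_n(x)+\delta=\sqrt{c(x)}+o(1).$$
Partition $X$ into finitely many boxes $Q$. A bad selection requires $Z_n(x)-Z_n(\hat x_n)\ge\inf_Q\sqrt c-o(1)$ for some $Q$ and some $x\in Q\cap X_n$. Applying (4.3) to each box yields
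$$\liminf_n\frac{-\log P_n}{b_n}\ge\Gamma\min_Q\frac{\inf_Qc}{\sup_Qc}.$$
Refining the partition and using Theorem 3.1 completes the proof. □

### 4.3. Proof of Corollary 3.1

The error probability is $\mathbb EP_{T_p}\le p$. Since every $P_n$ is positive, $T_p\to\infty$. The first limit then follows from $P_{T_p}\le p<P_{T_p-1}$, Theorem 3.2, and $b_{n+1}\sim b_n$.

For the lower bound, fix $t>0$ and let $n$ be the largest integer with $b_n\le t\log(1/p)$. Turn the competing procedure into a policy with budget $n$. If it stops by time $n$, keep its selection and take the remaining samples arbitrarily. Otherwise, truncate it and select arbitrarily. Then $\mathbb E(P_n;T_p'\le n)\le p$, so
$$\mathbb P\big(T'_p\le n,\ P_n\ge p\log(1/p)\big)\to0.$$
Theorem 3.1, applied along any sequence $p\to0$ with distinct values of $n$, gives $\mathbb P(\Gamma t<1,\ P_n<p\log(1/p))\to0$. Hence,
$$\mathbb P\big(b_{T'_p}\le t\log(1/p),\ \Gamma t<1\big)\to0.$$
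Some integer power $t$ of $1-\varepsilon$ satisfies $1-\varepsilon\le\Gamma t<1$. Finitely many such powers suffice outside an event of arbitrarily small probability, and a union bound finishes the proof. □

### 4.4. Proof of Theorem 3.3

Let $E_k=\max_Xv_k^{\rm EI}$. Taking $g=K(\cdot-x)$ in (4.1) gives $\sigma_k^2(x)\ge1/(Ck)$ for $k\ge1$. Evaluating EI at the incumbent then gives $E_k\ge1/(C\sqrt k)$. This bound is sharp on a logarithmic scale.

**Lemma 4.4.** *Under classic EI, $\min_{k\le n}E_k\le n^{-1/2+o(1)}$ almost surely.*

The martingale $\theta_k=\mathbb E(\mu\mid\mathcal F_k)$ converges almost surely in $C(X)$, because $\mu$ is an integrable random element of that space [3]. By Lemma 4.3(a), $E_k\le\sigma_k(x_k)\to0$. Since the $\theta_k$ are uniformly bounded, this forces $\bar\sigma_k\to0$. Hence, $\theta_k\to\mu$ uniformly.

Fix $Q$ as in the theorem. It is sampled infinitely often; otherwise, a bump function supported in $Q$ would keep (4.1) bounded away from zero. Since $\Delta$ is positive on $Q$, the argument of Step 3 shows that the successive samples in $Q$ satisfy (4.6), with $Q$ in place of $X$ and $c=\Delta^2$.

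Proposition 4.1 applies to these samples, although the variances also reflect samples outside $Q$. Indeed, the proof of Lemma 4.1 in (M) uses only test functions supported inside the box. Outside samples also only decrease the left side of (4.2). Writing $\Theta=\kappa(\int_Q\lambda^2\Delta^{-2/\beta}dx)^\beta$, we obtain $N_k(Q)^\beta\max_Q\sigma_k^2/\Delta^2\to\Theta$, and so
$$-\log\max_Qv_k^{\rm EI}\sim\frac{N_k(Q)^\beta}{2\Theta}.$$
At the last step $k<n$ that samples $Q$, the maximum on the left is $E_k\ge1/(C\sqrt n)$. At the step supplied by Lemma 4.4, it is at most $n^{-1/2+o(1)}$. Both steps tend to infinity with $n$, so $N_n(Q)^\beta\sim\Theta\log n$. □

## 5. Conclusion

Correlation changes both the optimal allocation and the speed of learning once the set of alternatives is large enough. For the priors studied here, (1.1) describes the change exactly, and CEI adapts to it with no tuning.

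The results have three limitations. First, the prior and the noise variance are assumed known. Second, the statements hold for almost every objective drawn from the prior and concern posterior or prior error probabilities. They do not give frequentist error exponents, which can behave differently even in the R&S problem [12]. Third, our lattice models are restrictions of continuous fields. They include a nearest-neighbor Markov model in one dimension, but not the nearest-neighbor model of [16] in higher dimensions, which has no continuous scaling limit.

## Appendix A. Additional proofs

In (M), put $h=n^{-1/q}$, so that $b_n=h^{d-q}=nh^d$. Let $G=a\mathbb Z^d$, with the measure $\vartheta$ giving mass $a^d$ to each point, and let $\vartheta_n$ give mass $(ah)^d$ to each point of $hG$. If $a=0$, let $G=\mathbb R^d$ and let both be Lebesgue measure. We have
$$\|g\|_H^2=(2\pi)^{-d}\int|\hat g|^2/S,\qquad S\le CS_0,\qquad 1/S(\omega)\le C(1+|\omega|)^q.$$

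In (G), put $w(x)=e^{-|Ax|^2/2}$ and $j_n=\log n/\log\log n$, so that $r_n=j_n^d/d!$ for large $n$. Expanding $e^{Ax\cdot Ay}$ shows that the functions $\tau w(x)(Ax)^\gamma/\sqrt{\gamma!}$, $\gamma\in\mathbb N_0^d$, form an orthonormal basis of $H$. If $j\sim sj_n$ with $s>0$, then $j!=n^{s+o(1)}$ and $C^j=n^{o(1)}$.

### A.1. Proof of Lemma 4.1

Let $Q$ be a closed cube in the interior of $X$, and put $u=\max_Qc$. We bound $\eta(Q)$ from below. The lemma then follows by shrinking $Q$ and applying the Lebesgue differentiation theorem.

*Model (M).* For $\psi\in C_c^\infty$, put $g_x=\psi((\cdot-x)/h)$. Dominated convergence gives
$$\|g_x\|_H^2=b_n(\mathcal E(\psi)+o(1)),\qquad \mathcal E(\psi)=(2\pi)^{-d}\int|\hat\psi|^2/S_0.$$
By (4.1), $(1-o(1))b_n\psi(0)^2/u\le\|g_x\|_{\eta_n}^2$ for $x\in Q\cap X_n$. Average this over $x$ with respect to $\vartheta_n$. For $y\in hG$, we have $\int g_x(y)^2\vartheta_n(dx)=h^d\int\psi^2d\vartheta$, and $g_x$ is supported within $O(h)$ of $Q$. Thus, for every $m>\eta(Q)/|Q|$,
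$$\psi(0)^2/u\le\mathcal E(\psi)+m\int\psi^2d\vartheta .$$
Since $q>d$, both sides are continuous on the Sobolev space of order $q/2$, so the inequality extends to that space. Take $\hat\psi=S_0/(1+mS_a)$. Periodization and Plancherel's identity give
$$\psi(0)=\mathcal E(\psi)+m\int\psi^2d\vartheta=V(m). \tag{A.1}$$
Hence, $V(m)\le u$, and so $\eta(Q)\ge V^{-1}(u)|Q|$.

*Model (G).* Let $p_\gamma$ be the product Chebyshev polynomials, orthonormal for $\Lambda$. They are bounded by $2^{d/2}$ on $X$. For $j=\lfloor(1-\varepsilon)j_n\rfloor$, put
$$R(x,y)=\sum_{|\gamma|\le j}p_\gamma(x)p_\gamma(y),\qquad r=\binom{j+d}d\sim(1-\varepsilon)^dr_n.$$
With $x_i=\cos\varphi_i$, we have $p_\gamma(x)^2=\prod_{i:\gamma_i>0}(1+\cos2\gamma_i\varphi_i)$. Expanding the product and summing a geometric series in one coordinate gives $R(x,x)=r+O(j^{d-1})$, locally uniformly in the interior of $X$.

The three-term recurrence gives
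$$(x_i-y_i)R(x,y)=\sum_{|\gamma|=j}c_{\gamma_i}\big(p_{\gamma+e_i}(x)p_\gamma(y)-p_\gamma(x)p_{\gamma+e_i}(y)\big),\qquad 0<c_{\gamma_i}<1.$$
Hence, $\int|x-y|^2R(x,y)^2\Lambda(dx)=O(j^{d-1})$ uniformly in $y$. Also, $\int R(x,y)^2\Lambda(dx)=R(y,y)$. It follows that $\int_QR(x,y)^2\Lambda(dx)$ is at most $(1+o(1))r$ for $y$ in a small fixed neighborhood of $Q$, and is $o(r)$ elsewhere.

For $x\in Q$, take
$$g_x(y)=\frac{w(y)R(x,y)}{w(x)R(x,x)},$$
so that $g_x(x)=1$. The monomial coefficients of $R(x,\cdot)$ are at most $C^j$, whence $\|g_x\|_H^2\le C^jj!=o(b_n)$. Integrate $(1-o(1))b_n/u\le\|g_x\|_{\eta_n}^2$ over $Q$ with respect to $\Lambda$. Let $n\to\infty$, shrink the neighborhood, and let $\varepsilon\downarrow0$. This gives
$$\Lambda(Q)/u\le\eta(Q)\max_{x,y\in Q}w(y)^2/w(x)^2.$$
The last factor tends to $1$ as $Q$ shrinks. □

### A.2. Proof of Lemma 4.2

(a) Let $U\subset\mathbb R^d$ be a box containing $Q$ in its interior. For $0<u\le m$, let $\zeta_u$ be the restriction of $un\vartheta_n$ to $U$. We claim that, for $x\in U\cap hG$,
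$$b_n\sigma_{\zeta_u}^2(x)\le Cu^{-\beta},\qquad b_n\sigma^2_{\zeta_u}(x)\to V(u), \tag{A.2}$$
where the convergence is locally uniform in the interior of $U$ for each $u$.

Let $\chi\in L^2(\vartheta)$ have compact support with $x+h\operatorname{supp}\chi\subseteq U$, and put $\hat\chi(\omega)=\int\chi(y)e^{i\omega\cdot y}\vartheta(dy)$. Write $g(x)$ as $\int\chi(y)g(x+hy)\vartheta(dy)$ plus a remainder, and express the remainder by Fourier inversion. The Cauchy–Schwarz inequality gives
$$b_n\sigma_{\zeta_u}^2(x)\le\frac{\|\chi\|_2^2}{u}+(2\pi)^{-d}\int|1-\hat\chi(\omega)|^2h^{-q}S(\omega/h)\,d\omega . \tag{A.3}$$
Here $h^{-q}S(\omega/h)$ is at most $CS_0(\omega)$ and converges to $S_0(\omega)$.

Fix an integer $p>q/2$. Let $\varphi_s$ be the uniform probability density on $G\cap[0,s]^d$, with coordinates reflected so that the cube points from $x$ toward the center of $U$. Define $\chi_s$ by $1-\hat\chi_s=(1-\hat\varphi_s)^p$. Then $\|\chi_s\|_2^2\le Cs^{-d}$ and $|1-\hat\chi_s(\omega)|\le C\min\{1,s|\omega|\}^p$. Thus, (A.3) is at most $C(s^{-d}/u+s^{2\nu})$.

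The choice $s=u^{-1/q}$ proves the bound in (A.2) when the support fits in $U$. When it does not fit, $u^{-\beta}\ge b_n/C$, and the bound follows from $\sigma^2_{\zeta_u}\le K(0)$.

For the limit, fix $s>a$ and put $\varpi=1-\hat\chi_s$. Take $\hat\chi=\hat\chi_s+\varpi\hat\chi'$, where $\chi'\in L^2(\vartheta)$ has compact support. The right side of (A.3) tends to
$$V(u)+(2\pi)^{-d}\int_{\mathbb T_a}\Big|\hat\chi-\frac{uS_a}{1+uS_a}\Big|^2W\,d\omega<\infty,\qquad W=S_a+\frac1u .$$
The function $|\varpi|^2W$ is bounded on $\mathbb T_a$ and positive almost everywhere, and the functions $\hat\chi'$ are dense in $L^2(\mathbb T_a)$. Therefore, the functions $\varpi\hat\chi'$ are dense in $L^2(W\,d\omega)$, and the integral can be made arbitrarily small. The matching lower bound follows from (4.1), using the test functions $g_x$ of Appendix A.1 and (A.1). This proves (A.2).

Dominated convergence now gives
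$$I(\zeta_m)=\int_0^m\!\!\int_U n\sigma_{\zeta_u}^2\,d\vartheta_n\,du=r_n\big(|U|J(m)+o(1)\big).$$
By concavity and (A.2),
$$I(\eta)\le I(\zeta_m)+\int\sigma^2_{\zeta_m}d(\eta-\zeta_m)\le r_n\big(|U|J(m)+mV(m)(|Q|-|U|)+o(1)\big).$$
Letting $U$ decrease to $Q$ proves (a).

(b) We use a general bound. Suppose that a closed subspace of $H$ has codimension at most $r$, and that its elements satisfy $g(x)^2\le t\|g\|_\xi^2$ on the support of $\eta$. Then
$$I(\xi+\eta)-I(\xi)\le r\log\Big(1+\frac1r\int\sigma_\xi^2d\eta\Big)+t\,\eta(X). \tag{A.4}$$
Indeed, the left side is $\log\det(1+B)$, where $B$ represents $\int g^2d\eta$ in the norm $\|\cdot\|_\xi$. The trace of $B$ is $\int\sigma_\xi^2d\eta$. Its compression to the subspace has trace at most $t\eta(X)$, which bounds the sum of the eigenvalues after the $r$th. Jensen's inequality for the first $r$ eigenvalues gives (A.4).

In (G), take $j=\lceil(1+\varepsilon)j_n\rceil$ and the span of the basis elements with $|\gamma|>j$. Its codimension is $((1+\varepsilon)^d+o(1))r_n$. For large $n$, its elements satisfy
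$$g(x)^2\le\|g\|_H^2\sum_{i>j}\frac{C^i}{i!}\le n^{-1-\varepsilon/2}\|g\|_H^2,\qquad x\in X. \tag{A.5}$$
Apply (A.4) and let $\varepsilon\downarrow0$. □

### A.3. Proof of Lemma 4.3

(a) Cover $X$ by $t^{-C}$ cubes on which increments of $\mu$ have prior standard deviation at most $t/3$. Variances depend only on the design points, which we may treat as fixed. After $9\max\lambda^2/t^2$ samples in a cube, their average estimates each value in the cube with root-mean-square error at most $2t/3$. From then on, $\sigma_k<t$ in that cube.

(b) Let $y_ir_n/i$ be the maximal variance just after the $i$th $\varepsilon$-active step. Apply (4.2) and Lemma 4.2(b) to the active steps numbered $i+1,\dots,2i$. This gives
$$y_{2i}\le C_\varepsilon\big(1+\log(1+y_i)\big)\le y_i/2+C'_\varepsilon.$$
Since $y_1\le K(0)$, the sequence is bounded along powers of two. Monotonicity of the variance extends the bound to all $i$.

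(c) Suppose that $U$ receives $2\varepsilon n$ active steps. Let $\xi$ be the design just after the first half of them, and let $\eta$ be the contribution of the second half. By (4.2) and (4.5),
$$I(\xi+\eta)-I(\xi)\ge\varepsilon^2r_n/C. \tag{A.6}$$
In (M), we have $J(m)\le Cm^{1-\beta}$. Lemma 4.2(a) then bounds the left side by $r_n(C|U|^\beta+o(1))$, a contradiction for small $t$.

In (G), part (b) gives $\sigma_\xi^2\le C_\varepsilon/b_n$ on $X$. Truncate the basis expansion of $g\in H$ at degree $j=\lceil2j_n\rceil$, writing $g=wP+g'$ with $P$ a polynomial. If $\|g\|_\xi\le1$, then (A.5) gives $|g'|=o(n^{-1/2})$ on $X$. Hence, $\max_X|P|\le C_\varepsilon b_n^{-1/2}$.

In the coordinates $x_i=\cos\varphi_i$, the function $P$ is a trigonometric polynomial of degree at most $j$, and $U$ has diameter at most $C\sqrt t$. Fix $\varrho>0$ and put $i=\lceil\varrho j\rceil$. Consider those $g$ for which all derivatives of $P$ in $\varphi$ of order less than $i$ vanish at a given point of $U$. They form a subspace of codimension at most $i^d$. On it, Bernstein's inequality and Taylor's theorem give
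$$\max_U|P|\le\frac{(C\sqrt t\,j)^i}{i!}\max_X|P|=o(b_n^{-1/2}),$$
provided that $t$ is small in terms of $\varrho$. By (A.4), the left side of (A.6) is at most
$$r_n\big(C\varrho^d\log(1+C_\varepsilon\varrho^{-d})+o(1)\big).$$
This is a contradiction for small $\varrho$. □

### A.4. Proof of Lemma 4.4

We bound the information gain on near-optimal sets, an approach used by Iwazaki [7] for upper confidence bound sampling.

Let $\varepsilon=2^{-j}$, and let $T=T_j$ be the first step with $E_k\le\varepsilon$. It suffices to prove that $T_j\le2^{(2+o(1))j}$. Since $f(0)<\frac12$, every step before $T_{j+1}$ has $\sigma_k(x_k)\ge\varepsilon$. Thus, $T_{j+1}\le\varepsilon^{-C}$ by Lemma 4.3(a). For $k\le T_{j+1}$, we may therefore use (4.4) with $\sqrt j$ and $\varepsilon^2$ in place of $\sqrt{\log n}$ and $1/n$.

Fix a small $\varrho>0$. All assertions below hold almost surely for large $j$, and $C_1,C_2$ depend only on $d$ and $\nu$.

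*Step 1: near-optimal sets are small.* Consider a grid of side $u^{1/\nu}$, $u\le1$. For each grid cube $Q$ meeting $X$, let $Q'$ be the concentric cube of three times the side, and put $p_Q=\mathbb P(x^\circ\in Q')$. Then $\sum_Qp_Q\le4^d$.

By scaling, there is a bump $g\ge0$ supported in $Q'$, equal to $2u$ on $Q$, with $\|g\|_H\le C$. If $Q$ meets $\{\Delta\le u\}$, all maximizers of $\mu+g$ on $X$ lie in $Q'$. By the Cameron–Martin formula and Hölder's inequality, this has probability at most $C_sp_Q^{1-s}$ for any $s\in(0,1)$. The expected number of such cubes is therefore at most $C_su^{-sd/\nu}$. By Markov's inequality and the Borel–Cantelli lemma, their number is at most $u^{-\varrho}$ for all small dyadic $u$. Hence, for every $u\ge\varepsilon$, the set $\{\Delta\le u\}$ is covered by $\varepsilon^{-\varrho}$ cubes of side $(2u)^{1/\nu}$.

Next, let $r$ be the number of multi-indices of order less than $\nu$. For $\nu'<\nu$ close to $\nu$, we have $\int|\omega|^{2\nu'}S<\infty$. By Fourier inversion, on a cube of side $t\le1$, each $g\in H$ is within $Ct^{\nu'}\|g\|_H$ of its $r$-term Taylor polynomial. For $\varepsilon\le u\le C$, call a cube of side $(u\varepsilon^{2\varrho})^{1/\nu}$ a *$u$-cell*. With $\nu'$ close enough to $\nu$, the Taylor error on a $u$-cell is at most $u\varepsilon^\varrho\|g\|_H$. Subdividing the covering above gives, for $\varrho\le s\le1$,
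$$\{\Delta\le u\varepsilon^{-s}\}\ \text{ is covered by at most }\varepsilon^{-C_1s}\ u\text{-cells}. \tag{A.7}$$

*Step 2: the incumbent at time $T$ is good.* Put $C_2=C_1+r+1$ and $\zeta=(C_2+2)\varrho$, with $\varrho$ so small that $3\zeta\le1$. We claim that
$$R:=\mu(x^\circ)-\theta_T(x_T^*)\le\varepsilon^{1-2\zeta}. \tag{A.8}$$
For dyadic $u\ge\varepsilon^{1-\zeta}$, define the $\mathcal F_T$-measurable set
$$B_u=\big\{x:\ u/2<\sigma_T(x)\le u,\ \ \theta_T(x_T^*)-\theta_T(x)\le u\varepsilon^{-\varrho/2}\big\}.$$
Given $\mathcal F_T$, fix a subset of $B_u$ with at most $\varepsilon^{-C_2\varrho}$ points that is a $3u\varepsilon^\varrho$-net for the metric $\sigma_T(\cdot,\cdot)$, whenever one exists.

Let $z$ solve $f(-z)=2\varepsilon^\zeta$. The conditional probability that some point $y$ of this net has
$$Z_T(y)\ge(z-1)\sigma_T(y) \tag{A.9}$$
is at most $\varepsilon^{-C_2\varrho+\zeta-o(1)}\le\varepsilon^\varrho$. There are $O(j)$ relevant values of $u$. By the Borel–Cantelli lemma, (A.9) eventually fails at every net point.

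Suppose that (A.8) fails. We have
$$Z_T(x^\circ)=R+\theta_T(x_T^*)-\theta_T(x^\circ).$$
So (4.4) shows that $x^\circ\in B_u$ for some $u\ge\varepsilon^{1-\zeta}$, and that $R\le C\sqrt j\,u$. Using (4.4) again, we get $B_u\subseteq\{\Delta\le u\varepsilon^{-\varrho}\}$.

By (A.7), $B_u$ is covered by $\varepsilon^{-C_1\varrho}$ cells. In each cell, the evaluation functionals at points of $B_u$ lie within $u\varepsilon^\varrho$ of an $r$-dimensional ball of radius $2u$, in the norm dual to $\|\cdot\|_{\xi_T}$. That ball is covered by $C\varepsilon^{-r\varrho}$ sets of diameter $u\varepsilon^\varrho$. Hence, the net exists.

Finally, $v_T^{\rm EI}(x^\circ)\le\varepsilon$ and $R>0$ imply that $Z_T(x^\circ)\ge z\sigma_T(x^\circ)$. By (4.4) and $z=O(\sqrt j)$, the net point nearest to $x^\circ$ satisfies (A.9). This contradiction proves (A.8).

*Step 3: counting the steps in $[T_j,T_{j+1})$.* Since $f(0)\sigma_T(x_T^*)\le\varepsilon$, (4.4) and (A.8) give
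$$\theta_k(x_k^*)\ge\theta_k(x_T^*)\ge\mu(x^\circ)-2\varepsilon^{1-2\zeta}$$
throughout this interval. Consider the steps with $\sigma_k(x_k)\in[u,2u)$, where $u\ge\varepsilon$ is dyadic. As $E_k>\varepsilon/2$, we have $\theta_k(x_k^*)-\theta_k(x_k)\le C\sqrt j\,u$. Hence, $\Delta(x_k)\le u\varepsilon^{-3\zeta}$, and these steps lie in $\varepsilon^{-3C_1\zeta}$ cells by (A.7).

If one cell receives $N$ of them, then (4.2) and (A.4), with $\xi=0$, give
$$Nu^2/C\le r\log(1+CN)+CNu^2\varepsilon^{2\varrho}.$$
Since $N\le\varepsilon^{-C}$, it follows that $N\le Cj\varepsilon^{-2}$. Summing over the cells and over $u$ yields
$$T_{j+1}-T_j\le Cj^2\varepsilon^{-2-3C_1\zeta}.$$
As $\zeta$ can be made arbitrarily small, the lemma follows. □

## References

[1] ADLER, R. J. AND TAYLOR, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

[2] BLOOM, T., BOS, L., LEVENBERG, N. AND WALDRON, S. (2010). On the convergence of optimal measures. *Constr. Approx.* **32,** 159–179.

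[3] CHATTERJI, S. D. (1968). Martingale convergence and the Radon–Nikodym theorem in Banach spaces. *Math. Scand.* **22,** 21–41.

[4] CHEN, C.-H., LIN, J., YÜCESAN, E. AND CHICK, S. E. (2000). Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* **10,** 251–270.

[5] CHEN, Y. AND RYZHOV, I. O. (2019). Complete expected improvement converges to an optimal budget allocation. *Adv. Appl. Prob.* **51,** 209–235.

[6] GLYNN, P. W. AND JUNEJA, S. (2004). A large deviations perspective on ordinal optimization. In *Proc. 2004 Winter Simulation Conference*, IEEE, pp. 577–585.

[7] IWAZAKI, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. Preprint, arXiv:2506.01393.

[8] JONES, D. R., SCHONLAU, M. AND WELCH, W. J. (1998). Efficient global optimization of expensive black-box functions. *J. Global Optimization* **13,** 455–492.

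[9] KIEFER, J. AND WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12,** 363–366.

[10] KIM, J. AND POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18,** 191–219.

[11] KUSHNER, H. J. (1964). A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *J. Basic Eng.* **86,** 97–106.

[12] LI, Z. AND WAN, Y. (2026). Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. Preprint, arXiv:2611.41669.

[13] LINDGREN, F., RUE, H. AND LINDSTRÖM, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Statist. Soc. B* **73,** 423–498.

[14] RUSSO, D. (2020). Simple Bayesian algorithms for best-arm identification. *Operat. Res.* **68,** 1625–1647.

[15] RYZHOV, I. O. (2016). On the convergence rates of expected improvement methods. *Operat. Res.* **64,** 1515–1528.

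[16] SALEMI, P., NELSON, B. L. AND STAUM, J. (2014). Discrete optimization via simulation using Gaussian Markov random fields. In *Proc. 2014 Winter Simulation Conference*, IEEE, pp. 3809–3820.

[17] SRINIVAS, N., KRAUSE, A., KAKADE, S. M. AND SEEGER, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. In *Proc. 27th International Conference on Machine Learning*, pp. 1015–1022.

[18] VAKILI, S., BOUZIANI, N., JALALI, S., BERNACCHIA, A. AND SHIU, D. (2021). Optimal order simple regret for Gaussian process bandits. Preprint, arXiv:2108.09262.

[19] WANG, J., WANG, H., CHIANG, N.-Y. AND PETRA, C. G. (2025). On the convergence rate of noisy Bayesian optimization with expected improvement. Preprint, arXiv:2501.09262.

[20] WANG, S., XIA, J., WANG, H. AND NG, S. H. (2026). Principled design of expected improvement for continuous simulation optimization. Preprint, arXiv:2610.18434.

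[21] WILSON, J. T. (2024). Stopping Bayesian optimization with probabilistic regret bounds. Preprint, arXiv:2402.16811.

[22] WYNN, H. P. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* **41,** 1655–1664.

[23] ZHAO, R. (2026). The instance-dependent price of certified Lipschitz optimization. Preprint, arXiv:2612.00986.
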